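# The Price of Modular Hypotheses in Query-Based Concept Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of learning a cross-product of $k$ concepts with hypotheses that are themselves cross-products. Caulfield and Seshia showed that this can take exponentially many equivalence queries when each factor of a hypothesis must belong to its component class. Suppose instead that the factors may be arbitrary sets, and that each component is learnable from $q\ge2$ counterexamples. We show that the optimal deterministic bound is $\Theta(k^2q\log k)$. Hypotheses that may couple $r$ components at a time save a factor of $\Theta(r)$. Membership queries save only a constant factor until $\Omega(kq\log k)$ of them are made. Finally, we show that in the original model the exponential blow-up can begin at any prescribed number of components.

## 1 Introduction

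Many synthesis procedures propose a candidate, receive a counterexample from a verifier, and try again [12]. This loop is learning from equivalence queries [2]. When the target has independent parts, one would like each candidate to have independent parts too. The difficulty is that a negative counterexample does not say which part is wrong.

Caulfield and Seshia [7] studied this problem for cross-products of $k$ classes, where the $i$-th class is learnable from $q_i$ counterexamples. They proved an exponential lower bound for *proper* queries, whose factors come from the component classes. They also showed that about $\sum q_i$ equivalence queries suffice, given a positive example and $k\sum q_i$ membership queries. This paper determines how far the exponential cost falls when the factors are unrestricted, and how many of the membership queries are needed.

Charge for queries as in Table 1. Our main result, Theorem 1, gives a class $C$ learnable from $q\ge 2$ counterexamples such that every deterministic learner for $C^k$ pays $\Omega(k^2q\log k)$, however it mixes these queries. For all component classes, this price can be achieved with equivalence queries of any one width. It can also be achieved with proper equivalence queries and membership queries. Theorem 2 gives, for every $k$, a class whose first $k-1$ powers are easy to learn properly but whose $k$-th power is exponentially harder.

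| Query | Oracle's answer | Price |
|---|---|---|
| Single positive query | A fixed $\vec p\in c^*$ | $0$ |
| Equivalence query with a cross-product $h$ | 'Yes', or a point on which $h$ and $c^*$ differ | $1$ |
| Equivalence query with $h$ of width $r$ | The same | $r$ |
| Membership query on $\vec x$ | Whether $\vec x\in c^*$ | $k$ |

*Table 1. Queries and their prices. Width is defined in Section 2.*

The closest earlier lower bound we know of concerns products of intervals in $\{1,\dots,n\}$, where $q=\Theta(\log n)$. Chen and Maass [8] learn these properly with $O(k^2q)$ queries, and Auer [3] proved that $\Omega(k^2q/\log k)$ are needed. As a function of $k$ and $q$, our lower bound is larger than Auer's by a factor of $\log^2k$.

With unrestricted hypotheses, Auer and Long [4] obtain $O(\log k\sum q_i)$ by running weighted majority [13] on copies of the component learners. Our upper bound adapts their method. A factor of $\log k$ is already expected in that setting, because it occurs in the VC-dimension of $k$-fold unions [9], and the VC-dimension bounds membership and equivalence queries from below [15]. The new point is that this factor *multiplies* a factor of $k$ for modularity.

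Our hard class is built from linear functions over a finite field. Long [14] and Geneson [11] used such functions for lower bounds under bandit feedback (see also [5]).

### 1.1 A Motivating Example

Suppose each of $k$ program parameters has one unknown forbidden value. A negative counterexample $(x_1,\dots,x_k)$ names $k$ suspects. Membership queries find a culprit by binary search. Without them, the oracle can clear the suspects one at a time, so the learner spends about $k$ queries for each counterexample it can use.

One might guess that this is the worst case. Now let each parameter be a point of a finite plane, with one unknown forbidden *line*. Two counterexamples still determine a component. However, the oracle can clear a constant fraction of the suspects and then name new ones, leaving the earlier blame unresolved. We will see that it can do this $\Omega(k\log k)$ times, although the component learners need only $2k$ counterexamples in total. The main task is to control the correlations that unresolved blame creates between components.

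## 2 Notation

We are given classes $C_1,\dots,C_k$ over sets $X_1,\dots,X_k$. The target is $c^*=\prod c_i^*$ with $c_i^*\in C_i$. We write $C^k$ for the class of $k$-fold products of members of $C$.

Each $C_i$ has a *sublearner* $A_i$ that uses equivalence queries and receives at most $q_i$ counterexamples on any target in $C_i$. We write $A_i(\sigma)$ for its hypothesis after the counterexample sequence $\sigma$, treating its final output as a hypothesis. On sequences that cannot occur, $A_i(\sigma)$ is defined arbitrarily.

All learners are deterministic, counterexamples are chosen adversarially, and running time is not counted. Logarithms and entropies are in base 2, except for $\ln$.

The *width* of $h\subseteq\prod X_i$ is the least $r\ge1$ with the following property. For every $\vec x\notin h$ there is a set $I$ of at most $r$ indices such that no point agreeing with $\vec x$ on $I$ lies in $h$. Equivalently, $h$ is a conjunction of constraints on at most $r$ components each. The sets of width 1 are the cross-products. A union of $r$ cross-products has width at most $r$, and every set has width at most $k$.

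Our question is the following.

> What is the least total price that suffices to learn a cross-product, given only the number of counterexamples its sublearners need?

Let $\vec p[I\leftarrow\vec x]$ be the point that agrees with $\vec x$ on $I$ and with $\vec p$ elsewhere. As in [7], a positive example lets us isolate components.

**Observation 1.** *If $\vec p\in c^*$, then $\vec p[I\leftarrow\vec x]\in c^*$ if and only if $x_i\in c_i^*$ for all $i\in I$.*

## 3 Simple Upper Bounds

The bound of $k\sum q_i$ membership queries is listed as tight in [7], but a routine binary search lowers it.

**Proposition 1.** *Given a positive example $\vec p$, the target is learnable from $\sum q_i$ counterexamples and $\lceil\log k\rceil\sum q_i$ membership queries. Every hypothesis is a product of the sublearners' hypotheses.*

*Proof.* Query the product $\prod h_i$ of the current hypotheses. A positive counterexample has a coordinate $x_i\in c_i^*\setminus h_i$, which we pass to $A_i$.

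For a negative counterexample $\vec x$, let $\vec y^{\,j}:=\vec p[\{1,\dots,j\}\leftarrow\vec x]$. Then $\vec y^{\,0}$ is positive and $\vec y^{\,k}$ is negative. Binary search finds a $j$ with $\vec y^{\,j-1}$ positive and $\vec y^{\,j}$ negative. By Observation 1, $x_j\in h_j\setminus c_j^*$, so we pass $x_j$ to $A_j$. ∎

The next proposition shows why our lower bound must assume $q\ge2$.

**Proposition 2.** *If every $q_i\le1$, the target is learnable from $k^2+2k$ counterexamples to cross-product hypotheses.*

*Proof.* Let $h_i$ be the first hypothesis of $A_i$. If $z$ is a true counterexample to $h_i$, then $A_i(z)=c_i^*$. Keep a list $L_i$ of suspects, initially empty. Query $\prod S_i$, where $S_i:=c_i^*$ if this concept is already known, and otherwise
$$S_i:=h_i\cap\bigcap_{z\in L_i}A_i(z).$$

On a positive counterexample, choose $i$ with $x_i\notin S_i$. If $x_i\notin h_i$, then $c_i^*=A_i(x_i)$ becomes known. Otherwise delete a suspect $z\in L_i$ with $x_i\notin A_i(z)$. A true counterexample to $h_i$ is never deleted.

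On a negative counterexample, add $x_i$ to $L_i$ for every unknown component. Some $x_i$ lies in $S_i\setminus c_i^*$, and for this $i$ we have $S_i\subseteq c_i^*$ from then on. So there are at most $k$ negative counterexamples, at most $k^2$ deletions, and at most $k$ other positive counterexamples. ∎

## 4 Learning From Equivalence Queries of Bounded Width

This section removes the exponential cost without using membership queries. The learner follows every possible assignment of blame and takes a biased vote in each block of components.

**Proposition 3.** *For $1\le r\le k$, Algorithm 1 uses hypotheses of width at most $r$ and receives at most $4\lceil k/r\rceil\ln(2k)\sum q_i$ counterexamples.*

*Proof.* An *expert* is a tuple $(\sigma_1,\dots,\sigma_k)$ of sequences of alleged counterexamples. It *accepts* a point, or a point restricted to a block of coordinates, if $x_i\in A_i(\sigma_i)$ in each of those coordinates. The hypothesis is a product over $b=\lceil k/r\rceil$ blocks of size at most $r$, so its width is at most $r$.

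If $\vec x$ is a positive counterexample, some block of it is rejected by more than a $1/(2b)$ fraction of the weight. The total weight is therefore multiplied by at most $1-1/(4b)$.

If $\vec x$ is negative, a union bound over the blocks shows that at least half of the weight accepts it. The total is then multiplied by at most $3/4\le1-1/(4b)$.

Call an expert *faithful* if every entry of every $\sigma_i$ is a true counterexample to the preceding hypothesis of $A_i$. A faithful expert remains faithful after a positive counterexample. If it is split on a negative counterexample, one of its children is faithful, since some $x_i\notin c_i^*$. So a faithful expert always exists. It has at most $\sum q_i$ entries, each of which multiplied its weight by at least $1/(2k)$. After $T$ counterexamples,
$$(2k)^{-\sum q_i}\le e^{-T/(4b)},$$
which gives the bound. ∎

**Algorithm 1: Learning from equivalence queries of width $r$.**

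1. Partition $\{1,\dots,k\}$ into $b=\lceil k/r\rceil$ blocks of size at most $r$. Start with one expert, of weight 1, whose sequences are empty.
2. For each block $J$, let $S_J$ contain the points of $\prod_{i\in J}X_i$ rejected by at most a $1/(2b)$ fraction of the weight. Query $\prod_J S_J$, and stop if the answer is 'yes'.
3. On a positive counterexample $\vec x$, each expert that rejects $\vec x$ chooses an $i$ with $x_i\notin A_i(\sigma_i)$, appends $x_i$ to $\sigma_i$, and halves its weight.
4. On a negative counterexample $\vec x$, replace each expert that accepts $\vec x$ by $k$ children. Child $i$ appends $x_i$ to $\sigma_i$ and receives $1/(2k)$ of its parent's weight.
5. Return to step 2.

## 5 Learning From Modular Hypotheses is Costly

We now show that Propositions 1 and 3 are optimal in price. Fix $k\ge256$ and $q\ge2$. Let $m$ be the power of two with $k/4<m\le k/2$, and let $\mathbb F$ be the field with $m$ elements. Set $\theta:=1/(2m)$, so that $1/k\le\theta<2/k$.

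Let $\mathfrak C$ consist of the complements of those affine subspaces of $\mathbb F^q$ that avoid $0$, including the empty subspace. Every member of $\mathfrak C^k$ contains the point $\vec0$.

**Proposition 4.** *$\mathfrak C$ is properly learnable from $q$ counterexamples.*

*Proof.* Query the complement of the affine hull of the counterexamples seen so far. The hull lies inside the target's subspace, so the query is proper and any counterexample is negative. Each counterexample raises the dimension of the hull, which starts at $-1$ and is at most $q-1$. ∎

The oracle will use only the concepts
$$c_a:=\{x\in\mathbb F^q:\langle a,x\rangle\ne1\},\qquad a\in\mathbb F^q.$$
These are distinct members of $\mathfrak C$. Whenever no single one of them is too likely, some point is negative with probability about $1/k$.

**Proposition 5.** *Let $\pi$ be a distribution on $\mathbb F^q$ with $\pi(a)<\theta$ for all $a$. Then some $x\in\mathbb F^q$ satisfies*
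$$1/k\le\Pr_{a\sim\pi}[x\notin c_a]\le12/k.$$

*Proof.* Let $u(x):=m\Pr_{a\sim\pi}[\langle a,x\rangle=1]$, and draw $x$ uniformly. Then $\mathbb E u=1-\pi(0)\ge7/8$.

For $a\ne a'$, the event $\langle a,x\rangle=\langle a',x\rangle=1$ has probability $1/m^2$ if $a$ and $a'$ are linearly independent. Otherwise it is impossible. Hence
$$\mathbb E u^2\le m\sum_a\pi(a)^2+1\le 3/2.$$
It follows that
$$\mathbb E\big[(u-\tfrac12)(u-3)\big]\le\tfrac32-\tfrac72\cdot\tfrac78+\tfrac32<0.$$
So $1/2<u(x)<3$ for some $x$. For this $x$, the probability in question lies between $\theta$ and $6\theta$. ∎

### 5.1 Measuring the Learner's Uncertainty

We identify a tuple $\vec a\in(\mathbb F^q)^k$ with the target $\prod c_{a_i}$. The oracle would like to choose a point from Proposition 5 in each component and declare that at least one of them is negative. For an arbitrary distribution on the remaining targets, these $k$ events might nearly coincide, and the declaration would discard almost everything. We avoid this by choosing the distribution through an optimization that penalizes correlation.

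For a distribution $\mu$ on tuples, with marginals $\mu_i$, and a nonempty set $V$ of tuples, define
$$F(\mu):=2H(\mu)-\sum_iH(\mu_i),\qquad\Phi(V):=\max_{\operatorname{supp}\mu\subseteq V}F(\mu).$$
The maximum exists by compactness. Functionals of this form appear in entropic Brascamp–Lieb inequalities [6], and inequality (1) below is a form of spectral independence [1]. We prove what we need directly.

**Proposition 6.** *Let $\mu$ attain $\Phi(V)$, and let $W\subseteq V$ have $\mu(W)>0$.*

*(a) $\Phi(W)\ge\Phi(V)-2\log(1/\mu(W))$.*

*(b) If $W=\{\vec a\in V:a_j=v\}$, then $\Phi(W)\ge\Phi(V)-\log(1/\mu(W))$.*

*(c) If each event $B_i$ depends only on $a_i$, and $s:=\sum_i\mu(B_i)>0$, then $\mu(\bigcup_i B_i)\ge s/(s+2)$.*

*Proof.* Expectations are under $\mu$ unless marked otherwise. Let $f$ be a function on the support of $\mu$ with $\mathbb Ef=0$, and put $f_i:=\mathbb E[f\mid a_i]$. For small $|t|$, the measure $(1+tf)\mu$ is a distribution on $V$ with marginals $(1+tf_i)\mu_i$. Define
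$$g(\vec a):=-2\log\mu(\vec a)+\sum_i\log\mu_i(a_i).$$
The first and second derivatives of $F((1+tf)\mu)$ at $t=0$ are
$$\mathbb E[fg]\qquad\text{and}\qquad(\log e)\Big(\sum_i\mathbb Ef_i^2-2\,\mathbb Ef^2\Big).$$
Since $\mu$ is a maximizer, the first vanishes for every such $f$. So $g$ is constant on the support, with value $\mathbb Eg=F(\mu)$. The second is nonpositive, so
$$\sum_i\mathbb Ef_i^2\le2\,\mathbb Ef^2.\tag{1}$$

Write $D$ for relative entropy, and let $\nu$ be $\mu$ conditioned on $W$. Expanding the entropies gives
$$F(\nu)=\mathbb E_\nu g-2D(\nu\|\mu)+\sum_iD(\nu_i\|\mu_i).$$
Here $\mathbb E_\nu g=\Phi(V)$ and $D(\nu\|\mu)=\log(1/\mu(W))$. Every term of the last sum is nonnegative, which proves (a). In case (b), its $j$-th term equals $\log(1/\mu(W))$, which proves (b).

For (c), let $Z:=\sum_i\mathbf 1_{B_i}$ and $f:=Z-s$. By Cauchy–Schwarz and (1),
$$\mathbb Ef^2=\sum_i\mathbb E\big[f_i\,(\mathbf 1_{B_i}-\mu(B_i))\big]\le\Big(\sum_i\mathbb Ef_i^2\Big)^{1/2}s^{1/2}\le(2s\,\mathbb Ef^2)^{1/2}.$$
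Thus $\mathbb Ef^2\le2s$, and
$$\mu(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{s}{s+2}.\qquad∎$$

### 5.2 The Lower Bound for $\mathfrak C^k$

The oracle keeps a set $V$ of targets consistent with its answers, initially $(\mathbb F^q)^k$. It also marks some components as *pinned*, initially none. It repeats the following step until $\lceil k/2\rceil$ components are pinned.

Choose a distribution $\mu$ attaining $\Phi(V)$. If some unpinned $i$ has a value $v$ with $\mu_i(v)\ge\theta$, restrict $V$ to $a_i=v$ and pin $i$. Otherwise, play a *round*, which has three stages.

- **Opening.** For each unpinned $i$, apply Proposition 5 to $\mu_i$ to obtain $x_i$. For each pinned $i$, set $x_i:=0$. Let $B_i:=\{\vec a\in V:x_i\notin c_{a_i}\}$ and $W:=\bigcup_i B_i$.

- **Cheap queries.** A query is *cheap* if the total price of the round, including that query, is at most $k/120$. It must then be an equivalence query, say with hypothesis $h$ of width $r$. If $\vec x\in h$, return $\vec x$ as a negative counterexample. Otherwise take a set $I$ of at most $r$ indices certifying $\vec x\notin h$. Return $\vec0[I\leftarrow\vec x]$ as a positive counterexample, and remove $\bigcup_{i\in I}B_i$ from $W$.

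- **Closing.** The first query that is not cheap ends the round. Answer it as in the next proposition, remove from $W$ the targets inconsistent with the answer, and set $V:=W$.

Once $\lceil k/2\rceil$ components are pinned, the oracle fixes any target in $V$ and answers truthfully.

**Proposition 7.** *Until the closing query, all answers are valid for every target in $W$, and $\mu(W)\ge1/10$. The closing query has an answer that leaves $\mu(W)\ge1/40$.*

*Proof.* More than $k/2$ components are unpinned, so $\sum_i\mu(B_i)\ge1/2$. By Proposition 6(c), the round opens with $\mu(W)\ge1/5$.

Every target in $W$ excludes $\vec x$, so the negative counterexamples are valid. The point $\vec0[I\leftarrow\vec x]$ lies outside $h$ by the choice of $I$. By Observation 1, it lies in every target of $W$ outside $\bigcup_{i\in I}B_i$. So the positive counterexamples are valid too. A cheap query of width $r$ removes mass at most $12r/k$, and all cheap queries together remove at most $1/10$.

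If the closing query is a membership query, one of its two answers keeps half of the mass of $W$.

Suppose it is an equivalence query $h$. Let $\vec y^{\,j}:=\vec0[\{1,\dots,j\}\leftarrow\vec x]$, and let $w_j$ be the mass of the targets in $W$ that contain $\vec y^{\,j}$. Then
$$w_0=\mu(W),\qquad w_k=0,\qquad0\le w_{j-1}-w_j\le\mu(B_j)\le12/k.$$
So some $w_j$ is within $6/k$ of $\mu(W)/2$. Each label of $\vec y^{\,j}$ then has mass at least $1/20-6/k\ge1/40$ within $W$. Return $\vec y^{\,j}$, with the label on which $h$ is wrong. ∎

It remains to count the rounds.

**Theorem 1.** *Let $k\ge256$ and $q\ge2$. The class $\mathfrak C$ is properly learnable from $q$ counterexamples. Every deterministic learner for $\mathfrak C^k$ pays at least*
$$10^{-4}\,k^2q\log k$$
*in the worst case, at the prices of Table 1, even when given the positive example $\vec0$.*

*Proof.* Run the learner against the oracle above. During a round, every tuple has mass less than $\theta<2/k$, because some component is unpinned. Before the closing query $\mu(W)\ge1/10$, so at least two targets are consistent with all answers. The learner therefore cannot stop before $\kappa:=\lceil k/2\rceil$ components are pinned. Let $R$ be the number of rounds completed by then.

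Initially $\Phi(V)\ge kq\log m$, as the uniform distribution shows. For any $\mu$, subadditivity of entropy gives $F(\mu)\le\sum_i H(\mu_i)$. Pinned components have entropy zero, so at the end $\Phi(V)\le(k-\kappa)q\log m$.

By Proposition 6(b), pinning a component lowers $\Phi$ by at most $\log(2m)$. By Propositions 6(a) and 7, a round lowers it by at most $2\log40<11$. Hence
$$11R\ \ge\ \kappa\big((q-1)\log m-1\big)\ \ge\ \frac k2(q-1)(\log k-3)\ \ge\ \frac5{32}\,kq\log k.$$
The last step uses $q-1\ge q/2$ and $\log k\ge8$. Each completed round has price more than $k/120$, so the learner pays at least $k^2q\log k/8448$. ∎

**Corollary 1.** *Let $k\ge256$ and $q\ge 2$, and consider the worst case over component classes learnable from $q$ counterexamples.*

*(a) For $1\le r\le k$, the optimal number of equivalence queries of width at most $r$ is $\Theta((k^2q/r)\log k)$.*

*(b) A learner that makes at most $\frac12\cdot10^{-4}k^2q\log k$ cross-product equivalence queries needs $\Omega(kq\log k)$ membership queries, even with a positive example. Given a positive example, $kq+1$ equivalence queries and $O(kq\log k)$ membership queries suffice.*

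*Proof.* The lower bounds follow from Theorem 1. The upper bounds are Propositions 3 and 1. ∎

## 6 Learning From Proper Queries Can Become Hard at Any $k$

The class constructed in [7] is already hard when $k=2$. One might hope that a class with an easy square has easy higher powers. This section shows that no fixed number of easy powers gives such a guarantee. The result also covers subset queries, which return 'yes' if $h\subseteq c^*$ and otherwise return a point of $h\setminus c^*$.

We use the sunflower lemma [10]: among more than $n!\,L^n$ distinct sets of size $n$, there are $L$ whose pairwise intersections are all equal.

**Theorem 2.** *Fix $k\ge2$. For all large $N$ there is a class $C$ of $kN$ subsets of $\{1,\dots,N\}$ with the following properties.*

*(a) For each $1\le d<k$, the class $C^d$ is learnable from $O_k((\log N)^{2d})$ proper equivalence queries, and also from that many proper subset queries.*

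*(b) Learning $C^k$ from proper equivalence and subset queries requires $N-1$ queries.*

*Proof.* Give each ordered pair $(s,x)$ of distinct points an independent uniform color $\chi(s,x)\in\{1,\dots,k\}$. Let $C$ consist of the concepts
$$c_{\gamma,s}:=\{s\}\cup\{x\ne s:\chi(s,x)\ne\gamma\}.$$
We first check three properties, each of which holds with probability tending to 1 as $N$ grows.

*(i) No concept is contained in one with a different index $(\gamma,s)$.* For an ordered pair of indices, each of at least $N-2$ points independently violates the containment with probability at least $k^{-2}$. Apply a union bound.

*(ii) Any $k$ concepts have a common point.* If they are $c_{1,s},\dots,c_{k,s}$, they share $s$. Otherwise, for each $s$ that occurs among their indices, some color does not occur with $s$. Each of the at least $N-k$ other points then lies in all the concepts with probability at least $k^{-k}$, independently. Again apply a union bound.

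For the third property, define a *frame* to be a sequence of $\ell$ tuples
$$(s_1^t,\dots,s_d^t,x_1^t,\dots,x_d^t),\qquad t=1,\dots,\ell,$$
with $d<k$, of the following kind. Each of the $2d$ positions is either *constant* in $t$ or *varying*, and no value occurs in varying positions of two different tuples. Call $j$ *free* if both $s_j$ and $x_j$ vary.

*(iii) For every frame and color $\gamma$, there are $t<u$ with $\chi(s_j^u,x_j^t)=\gamma$ for all free $j$.* Different pairs $(t,u)$ involve disjoint sets of entries of $\chi$, and each pair succeeds with probability at least $k^{-k}$. So (iii) fails with probability at most
$$O_k(N^{2k\ell})\exp\big(-k^{-k}\ell(\ell-1)/2\big).$$
This tends to zero for a suitable $\ell=O_k(\log N)$. Fix a coloring with all three properties.

*Part (a).* The learner queries any member of $C^d$ consistent with all earlier counterexamples. By (i), even a subset query is answered 'yes' only for the target. It remains to bound the number of counterexamples.

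Suppose $h=\prod_jc_{\gamma_j,s_j}$ receives the counterexample $\vec x$. The *type* of this step records $(\gamma_1,\dots,\gamma_d)$. It also records either that $\vec x$ is negative, or an index $j$ with $x_j\notin c_{\gamma_j,s_j}$. There are $O_k(1)$ types. No hypothesis is repeated, so steps of one type have distinct tuples $(\vec s,\vec x)$.

Suppose some type has more than $(2d)!\,(4d^2\ell)^{2d}$ steps. View each tuple as a set of $2d$ position–value pairs. The sunflower lemma gives $4d^2\ell$ tuples in which every position is constant or takes pairwise distinct values. Each tuple shares a value in varying positions with at most $2d(2d-1)$ others. We can therefore greedily select $\ell$ tuples that form a frame, which we order by time.

Write $h^t=\prod_j h^t_j$ for their hypotheses. If $j$ is not free, the statement $x_j^t\in h_j^u$ is identical either to $x_j^t\in h_j^t$ or to $x_j^u\in h_j^u$. There are now two cases.

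- The type is negative. Then $x_j^t\in h_j^u$ for all non-free $j$ and all $t,u$. Since $d<k$, we may apply (iii) with a color outside $\{\gamma_1,\dots,\gamma_d\}$. This gives $t<u$ with $\vec x^{\,t}\in h^u$.
- The type is positive with index $j$. If $j$ is not free, then $x_j^t\notin h_j^u$ for all $t,u$. If $j$ is free, apply (iii) with color $\gamma_j$. Either way, some $t<u$ have $\vec x^{\,t}\notin h^u$.

Both cases contradict the consistency of $h^u$. So there are $O_k(\ell^{2d})$ counterexamples.

*Part (b).* Consider the $N$ targets $c_{1,s}\times\dots\times c_{k,s}$. Such a target contains the diagonal point $(x,\dots,x)$ exactly when $x=s$. By (ii), every proper query contains a diagonal point. Returning it as a negative counterexample eliminates at most one of these targets. After $N-2$ queries, at least two remain. ∎

## 7 Conclusion

Table 2 collects the worst-case bounds. Keeping hypotheses modular costs a factor of $\Theta(k)$, on top of the factor of $\Theta(\log k)$ for not knowing which component to blame. Requiring proper factors as well can cost exponentially more, starting from any number of components.

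The bounds concern deterministic query complexity, and Algorithm 1 may keep exponentially many experts. We do not know whether a randomized learner, facing a target fixed in advance, can avoid the factor of $\log k$ when its hypotheses are cross-products.

| Hypotheses | Equivalence queries | Membership queries |
|---|---|---|
| Proper cross-products | Exponential ([7], Theorem 2) | $0$ |
| Arbitrary cross-products | $\Theta(k^2q\log k)$ | $0$, or any $o(kq\log k)$ |
| Width at most $r$ | $\Theta((k^2q/r)\log k)$ | $0$, or any $o(kq\log k)$ |
| Proper cross-products, with a positive example | At most $kq+1$ | $\Theta(kq\log k)$ |

*Table 2. Worst-case cost of learning $k$ components, each properly learnable from $q\ge2$ counterexamples, for large $k$.*
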